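\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Eq}{\textsc{Eq}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{A Complexity Trichotomy for Learned Convolutional Regularizers in Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Convergence guarantees for image reconstruction with a learned regularizer usually assume that the learned vector field is monotone or that it is a gradient. We show that, under standard complexity assumptions, no other condition can give a polynomial guarantee for all forward operators. Fix any convolutional network $G$ satisfying mild regularity and growth assumptions, and consider solving $\Phi^\top(\Phi x-z)+G(x)=0$ to a given tolerance. We prove that this problem is solvable in polynomial time if $G$ is monotone, CLS-complete if $G$ is the gradient of a non-convex regularizer, and PPAD-complete in every other case. In the last case hardness persists for a constant tolerance and one fixed, well-conditioned filter bank $\Phi$, with the data $z$ as the only input. As an application, almost every small mismatch between the learned and the exact transposed convolutions of a non-convex ResGD-Net makes its equilibrium equation PPAD-hard.
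\end{abstract}

\section{Introduction}
Many successful reconstruction methods alternate a step on a data fidelity term with a step along a vector field $G$ computed by a convolutional network. Learned optimization algorithms, plug-and-play methods, regularization by denoising and deep equilibrium models are all of this kind. Their iterations are designed to solve an equation of the form
\begin{equation}\label{eq:E}
E(x):=\Phi^\top(\Phi x-z)+G(x)=0,
\end{equation}
where $\Phi$ is the forward operator and $z$ is the data. A basic design question is how much freedom the network may be given before convergence can no longer be guaranteed.

Zhang, Ye, Liu and Chen \cite{ZYLC} gave a generous answer. They let $G$ be the gradient of a smoothed, learned, non-convex regularizer, and proved that a safeguarded residual descent method becomes $\epsilon$-stationary in $\poly(1/\epsilon)$ iterations. Their trained network, ResGD-Net, takes one more liberty. It replaces the transposed convolutions in the gradient by learned operators, which a penalty keeps close to the true transposes. The field is then no longer a gradient, and their theorem does not cover it. One may ask whether a better analysis or a better safeguard would close this gap, and whether the dependence on $1/\epsilon$ could be made logarithmic for some well-behaved non-convex regularizer.

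This paper answers both questions negatively, by determining the complexity of \eqref{eq:E} for every network in a broad class. The result is summarized below. The precise statement is Theorem~\ref{thm:main}.
\begin{center}
\begin{tabular}{l|c|c}
\hline
The fixed network $G$ is & scales and $1/\epsilon$ in unary & all input in binary\\ \hline
monotone & polynomial time & polynomial time\\
a non-convex gradient & polynomial time & CLS-complete\\
anything else & PPAD-complete & PPAD-complete\\ \hline
\end{tabular}
\end{center}
The classification has three features. (i) It applies to each individual network, whose weights are fixed and known to the algorithm. We do not construct a bad network. (ii) It applies to all algorithms, including those with line searches, momentum or safeguards. (iii) It has no intermediate regime. Any failure of monotonicity together with any failure of symmetry, however small and wherever they occur, gives PPAD-hardness.

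Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} contains the setting, the constructions and the main theorem. Section~\ref{sec:app} applies the theorem to ResGD-Net and to plug-and-play methods, and Section~\ref{sec:end} concludes.

\section{Related Work}\label{sec:related}
Equation \eqref{eq:E} and its fixed-point forms underlie plug-and-play methods \cite{VBW}, regularization by denoising \cite{REM} and equilibrium models \cite{GOW,OHH}. As Wei, Chen and Li \cite{WCL} observe, the convergence theory falls into two groups.

The first group constrains the denoiser $I-G$ to be firmly nonexpansive \cite{PRTW} or, most generally, pseudo-contractive \cite{WCL}. The latter condition means exactly that $G$ is monotone. The second group keeps an explicit energy and allows it to be non-convex. It includes the descent algorithms of \cite{ZYLC,LDA}, proximal denoisers \cite{HLP} and weakly convex regularizers \cite{GNU}. Guarantees outside these groups, such as \cite{Ryu}, tie the strength of the network to the strong convexity of the data term, and so restrict $\Phi$. Reehorst and Schniter \cite{RS} showed that a denoiser with a non-symmetric Jacobian has no underlying regularizer. That excludes one method of proof, but not an efficient algorithm. We are not aware of a published converse for individual networks.

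On the complexity side, PPAD \cite{Pap} captures the computation of Brouwer fixed points and Nash equilibria. The class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ captures gradient descent \cite{FGHS1}. Neither is believed to be solvable in polynomial time. We reduce from \textsc{Pure-Circuit} \cite{DFHM} and from box-constrained quadratic programming \cite{FGHS2}. These results, like the hardness of min-max optimization \cite{DSZ}, let the reduction choose the nonlinearity. Here the nonlinearity is an arbitrary given network, and the reduction controls only a convex quadratic. In this respect our theorem resembles Schaefer's dichotomy \cite{Sch}.

Several tools are borrowed. Lemma~\ref{lem:wall} adapts the duality proofs of universal approximation \cite{Cyb,Hor} to positive combinations on an unbounded domain. Simulating \textsc{Pure-Circuit} by threshold gates follows \cite{DFHM}, and repeated squaring is a folklore device. The upper bounds use standard methods; for the ellipsoid method on monotone problems see \cite{Lut}. The new content lies in the two lower bounds.

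\section{A Complexity Trichotomy for Learned Regularizers}\label{sec:main}

\subsection{Convolutional Regularization Fields}
An image of side $N$ is an $N$-periodic map $\Z^2\to\R^{\mathsf c}$, viewed as a vector in $\R^n$ with $n=\mathsf cN^2$. A \emph{convolutional field} is given by a radius $\rho$ and a local rule $\psi$:
\[
G(x)_i=\psi\big((x_{i+j})_{\|j\|_\infty\le\rho}\big)\in\R^{\mathsf c},\qquad i\in\Z^2 .
\]
The same formula acts on non-periodic images. Strided networks are covered by merging pixels into channels. The field is fixed throughout, and constants may depend on it. We write $\poly$ for a polynomial in the input length. We call a real number \emph{computable} if $k$ digits of it can be found in time polynomial in $k$.

\begin{assumption}[A1] The rule $\psi$ is Lipschitz.\end{assumption}
\begin{assumption}[A2] The rule $\psi$ is the sum of a bounded rule and a positively homogeneous rule. The field $G_\infty$ of the latter satisfies $\langle G_\infty(x),x\rangle\ge\mu\|x\|^2$ for all $N$ and $x$, with a rational $\mu\ge0$.\end{assumption}
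\begin{assumption}[A3] The rule $\psi$ can be evaluated to precision $2^{-k}$ in time polynomial in $k$ and the length of the argument. If $G$ is a gradient, the same holds for its potential.\end{assumption}
\begin{assumption}[A4] On every rational line, $\psi$ has finitely many breakpoints, and they are computable. Each piece extends analytically across its finite endpoints, and the derivative along the line has limits at $\pm\infty$.\end{assumption}

Assumption (A2) plays the role of coercivity. It holds with $\mu=0$ for every bounded field, and with $\mu=1$ for the residual $I-D$ of a denoiser $D$ whose output is clipped to the pixel range. Assumptions (A3) and (A4) hold for ReLU networks with rational weights and for the network of \cite{ZYLC}.

\begin{definition}
The field $G$ is \emph{monotone} if $\langle G(x)-G(x'),x-x'\rangle\ge0$ for all $N,x,x'$. It is \emph{conservative} if it is a gradient for every $N$. The problem $\Eq(G)$ has as input a side $N$ and rational $\Phi,z,\epsilon>0$ in binary, with $\sigma:=\lambda_{\min}(\Phi^\top\Phi)+\mu>0$. It asks for a rational $x$ with $\|E(x)\|_\infty\le\epsilon$. The \emph{scale} of an instance is $\Lambda=\max\{\|\Phi\|,\|z\|,1/\sigma,1/\epsilon\}$.
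\end{definition}

Underdetermined operators are admitted if $\mu>0$, or after appending an arbitrarily small Tikhonov term. By (A2),
\begin{equation}\label{eq:coercive}
\langle E(x),x\rangle\ge\sigma\|x\|(\|x\|-R),\qquad R=1+(C\sqrt n+\|\Phi^\top z\|)/\sigma .
\end{equation}
So $E$ has a zero by Brouwer's theorem, and every instance has a solution.

\subsection{Synthesizing Equations from a Fixed Network}
A \emph{tile} in $k$ variables is a pair $(U,p)$. Here $p$ is an image on $\Z^2$, and the $k$ columns of $U$ are finitely supported images. The \emph{field} of the tile is
\[
y\longmapsto U^\top G(p+Uy),\qquad y\in\R^k .
\]
It depends only on the values of $p$ within distance $\rho$ of the support of $U$. Hence finitely many tiles can be placed in disjoint squares of one large periodic image, and \emph{the field of the resulting pair is the sum of their fields}. This is how we use the convolutional structure.

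\begin{lemma}\label{lem:witness}
Assume (A1) and (A2).
\begin{enumerate}
\item If $G$ is not monotone, there is a rational tile $(v,p)$ in one variable whose field $\phi$ has a negative derivative at some point. Moreover, $\phi$ is Lipschitz and $\phi(t)=\mu_\pm t+O(1)$ as $t\to\pm\infty$, with $\mu_\pm\ge0$.
\item If $G$ is not conservative, there is a tile in two variables, with orthogonal columns, whose field is differentiable at $0$ with a non-symmetric Jacobian.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{1.} Take periodic rational $p,v$ for which $\langle G(p+v)-G(p),v\rangle$ equals $-\gamma<0$ per period. Set $v$ to zero outside a square of $l\times l$ periods. The inner product becomes $-\gamma l^2+O(l)$, so $\phi(1)<\phi(0)$ for large $l$. The asymptotics hold with $\mu_\pm=\langle\pm v,G_\infty(\pm v)\rangle$.

\textit{2.} A continuous field with zero circulation around all triangles is a gradient. So some triangle of periodic images has nonzero circulation. Truncating its two edge vectors as above gives a tile whose planar field has nonzero circulation around a triangle. Its columns are therefore independent, and we make them orthogonal by a change of variables. By the theorems of Rademacher and Green, the Jacobian exists and is non-symmetric at some point. Move that point to $0$ by changing $p$. \qed
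\end{proof}

The next lemma shows that the data term can confine the image to an affine subspace and add any convex quadratic on it.

\begin{lemma}\label{lem:embed}
Let $U$ and $B$ be rational matrices of full column rank $k$, where $U$ has $n$ rows. Let $p,\zeta$ be rational vectors and let $0<\delta\le1$. Put $U^+=(U^\top U)^{-1}U^\top$ and $P=UU^+$. Let $C_0\ge1$ bound $p$, $G(0)$, the Lipschitz constant of $G$ and the operator norms of $U,U^\top,I-P$, all in the maximum norm. For a rational $s$ with $s^2\ge12C_0^5/\delta$ define
\[
\Phi=\begin{pmatrix}s(I-P)\\ BU^+\end{pmatrix},\qquad z=\Phi p+\begin{pmatrix}0\\ \zeta\end{pmatrix}.
\]
Then $\Phi$ is injective. If $\|E(x)\|_\infty\le\delta/(2C_0)$, then $y=U^+(x-p)$ satisfies
\begin{equation}\label{eq:reduced}
\|U^\top G(p+Uy)+B^\top(By-\zeta)\|_\infty\le\delta(1+\|y\|_\infty).
\end{equation}
\end{lemma}
\begin{proof}
Injectivity is clear. Write $x=p+Uy+\xi$ with $\xi=(I-P)(x-p)$. Then
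\[
E(x)=s^2\xi+(U^+)^\top B^\top(By-\zeta)+G(x).
\]
Applying $I-P$ gives $s^2\|\xi\|_\infty\le3C_0^3(1+\|y\|_\infty)+C_0^2\|\xi\|_\infty$. Hence $\|\xi\|_\infty\le6C_0^3(1+\|y\|_\infty)/s^2$. Applying $U^\top$ bounds the left side of \eqref{eq:reduced} by $\delta/2+C_0^2\|\xi\|_\infty$. \qed
\end{proof}

Every rational positive definite matrix can be written as $B^\top B$, with $B$ rational, in polynomial time. To see this, use an $LDL^\top$ factorization, and write each pivot $a/b=ab/b^2$ as a sum of squares using the binary expansion of $ab$. So in \eqref{eq:reduced} we may prescribe $B^\top B\succ0$ and $B^\top\zeta$ freely.

A \emph{gadget} is a finite sum
\[
T(y)=\sum_jw_jU_j^\top G(p_j+U_jy)+B^\top By ,
\]
where $w_j>0$ and each $U_j$ has pairwise orthogonal, possibly zero, columns. Gadgets form a convex cone. By (A1) they grow at most linearly, and those with rational data are dense in the norm $\sup_y\|T(y)\|_\infty/(1+\|y\|_\infty)$.

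\begin{lemma}\label{lem:linear}
Assume (A1) and (A2), and let $G$ be neither monotone nor conservative. Then every linear map of $\R^2$ is a limit of gadgets, uniformly on $[-2,2]^2$.
\end{lemma}
\begin{proof}
The linear maps that are such limits form a convex cone containing the positive semidefinite matrices. Suppose that the field of $(U,p)$ has Jacobian $M$ at $0$. Add the tiles $(aU,p)$ and $(-aU,p)$ with weight $1/(2a^2)$ and let $a\to0$. This shows that $M$ lies in the cone. By Lemma~\ref{lem:witness}(1) the cone contains $-e_1e_1^\top$ and $-e_2e_2^\top$, hence all symmetric matrices. By Lemma~\ref{lem:witness}(2) it contains a non-symmetric matrix, and exchanging the two variables reverses its skew part. \qed
\end{proof}

These approximations are only local, and the network could create spurious solutions far away. To exclude them we need a gadget that is flat on an interval and steep on the whole of its complement.

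\begin{lemma}\label{lem:wall}
Assume (A1) and (A2), and let $G$ be non-monotone. For all $K,\theta,\vartheta>0$ there is an odd gadget $\chi$ in one variable such that
\[
|\chi|\le\theta\ \text{ on }[0,1],\qquad \chi\ge-\theta\ \text{ on }[1,1+\vartheta],\qquad \chi(t)\ge Kt\ \text{ for }t\ge1+\vartheta .
\]
\end{lemma}
\begin{proof}
Let $X$ be the space of continuous functions $f$ on $[0,\infty)$ for which $f(t)/(1+t)$ converges at infinity, with norm $\sup|f(t)|/(1+t)$. Let $\mathcal S\subset X$ be the convex cone generated by the odd gadgets $t$ and
\[
\phi_{a,c}(t)=a\,[\phi(c+at)-\phi(c-at)],\qquad a>0,\ c\in\R .
\]
Let $\mathcal N\subset X$ be the cone of nonnegative functions that vanish on $[0,1]$. It suffices to show that $f_0(t)=(t-1)_+$ lies in the closure of $\mathcal S-\mathcal N$. Indeed, a sufficiently close approximation of a large multiple of $f_0$ then gives $\chi$.

Suppose not. By the Hahn--Banach theorem there is a functional
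\[
\mathcal L(f)=\int f\,d\nu+\beta\lim_{t\to\infty}f(t)/t,\qquad \int(1+t)\,d|\nu|<\infty ,
\]
with $\mathcal L\ge0$ on $\mathcal S$, $\mathcal L\le0$ on $\mathcal N$ and $\mathcal L(f_0)<0$. Testing $(t-r)_+$ as $r\to\infty$ gives $\beta\le0$.

Put $m(s)=\nu((|s|,\infty))$, an even integrable function on $\R$. For Lipschitz $f$ with $f(0)=0$ we have $\int f\,d\nu=\int_0^\infty f'm$. Testing $t$ gives $\int m\ge-2\beta\ge0$. Testing $\phi_{a,c}$ gives
\[
\Psi_a(c):=\int_\R\phi'(c+as)\,m(s)\,ds=a^{-2}\!\int\phi_{a,c}\,d\nu\ \ge\ -\beta(\mu_++\mu_-)\ \ge\ 0 .
\]
At a point with $\phi'(c)<0$, dominated convergence gives $\Psi_a(c)\to\phi'(c)\int m$ as $a\to0$. Therefore $\int m=0$ and $\beta=0$.

Write $\phi(t)=\alpha_1t+\alpha_2|t|+\phi_0(t)$ with $\phi_0$ bounded, and consider
\[
\Gamma(r):=\int_{-r}^r\Psi_a(c)\,dc=\int_\R[\phi(r+as)-\phi(-r+as)]\,m(s)\,ds .
\]
The term $\alpha_1t$ contributes nothing, because $\int m=0$. The term $\alpha_2|t|$ contributes the integral of an odd function, which is zero. Using $\int m=0$ again,
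\[
\Gamma(r)=\int_\R[\phi_0(r+as)-\phi_0(r)-\phi_0(-r+as)+\phi_0(-r)]\,m(s)\,ds .
\]
The bracket is bounded, and its average over $r\in[0,T]$ is $O(|as|/T)$. So the averages of $\Gamma$ tend to $0$. Since $\Gamma$ is nonnegative and nondecreasing, it vanishes. Since $\Psi_a$ is continuous, $\Psi_a\equiv0$.

The bounded function $\phi'$ is not constant, as it is negative on a set of positive measure while $\mu_+\ge0$. So the support of its Fourier transform contains a point $\xi_0\ne0$. Wiener's theorem \cite[Theorem 9.3]{Rud} says that if $f\in L^1$, $g\in L^\infty$ and $f*g=0$, then $\hat f$ vanishes on the support of $\hat g$. Hence $\hat m(a\xi_0)=0$ for all $a>0$. As $m$ is even, $m=0$. Then $\mathcal L(f_0)=0$, a contradiction. \qed
\end{proof}

Gadgets of constant accuracy will suffice for PPAD-hardness. CLS-hardness needs exponential accuracy, which we obtain by magnifying $\phi$ near a point of smallest slope. Only three limiting shapes are needed:
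\[
\pi_1(t)=t_+,\qquad \pi_2(t)=t|t|,\qquad \pi_3(t)=t^3 .
\]

\begin{lemma}\label{lem:normal}
Assume (A1)--(A4), and let $G$ be non-monotone. There are $d\in\{1,2,3\}$, signs $\varsigma_l$, computable numbers $t_l$, $b_0$, $\kappa>0$, $c_*>0$, and constants $C,c'>0$, such that the finite sum
\[
\chi(t)=\sum_l\varsigma_l\,\phi(t_l+\varsigma_lt)+\kappa t-b_0
\]
satisfies
\begin{equation}\label{eq:normal}
|\chi(t)-c_*\pi_d(t)|\le C|t|^{d+1},\qquad t\chi(t)\ge0,\qquad \chi(|t|)\ge c'\min\{|t|^d,|t|\}
\end{equation}
for all $t\in\R$.
\end{lemma}
\begin{proof}
By (A4), $\phi'\to\mu_\pm\ge0$ at $\pm\infty$. So $-\kappa_0:=\inf\phi'<0$ is attained as a one-sided derivative at some point $t_*$. The function
\[
\chi_*(t)=\phi(t_*+t)-\phi(t_*)+\kappa_0t
\]
is nondecreasing and has positive slopes at infinity. If it vanishes near $0$, move $t_*$ to an end of its zero interval. Let $d_\pm\in\{1,2,\dots,\infty\}$ be the orders of vanishing of $\chi_*$ on the two sides of $0$. One of them is finite, and one of them is at least $2$. Replacing $\chi_*(t)$ by $-\chi_*(-t)$ if necessary, assume $d_+\le d_-$. Put $\bar\chi(t)=\chi_*(t)-\chi_*(-t)$.

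If $d_+=1$, take $d=1$ and $\chi=\chi_*$. If $d_+=2$, take $d=2$ and $\chi=\bar\chi$. In both cases \eqref{eq:normal} follows from the one-sided Taylor expansions, monotonicity and the slopes at infinity. Also $t_*$ is a breakpoint, since otherwise $d_+=d_-$ would be odd and at least $3$.

Now let $d_+\ge3$. Choose $r>0$ so that $\phi$ has no breakpoint in $0<|t-t_*|\le r$ and $\bar\chi'''>0$ on $(0,r]$. Then $\bar\chi'$ is even and strictly convex on $[-r,r]$, and $\bar\chi'(0)=0$. For small $a\in(0,r/2)$ define the odd function
\[
\chi(t)=\bar\chi(t+a)+\bar\chi(t-a)-2\bar\chi'(a)t .
\]
We have $\chi'(0)=0$ and $\chi'''(0)>0$, and strict convexity gives $\chi'>0$ on $(0,r/2]$. For $t\ge r/2$ we have $\chi(t)\ge\bar\chi(t)-2\bar\chi'(a)t$, which exceeds a positive multiple of $t$ when $a$ is small. So \eqref{eq:normal} holds with $d=3$. In the notation of Lemma~\ref{lem:wall},
\[
\chi=\phi_{1,c_1}+\phi_{1,c_2}+\kappa t,\qquad c_{1,2}=t_*\pm a,\qquad \kappa=-2\phi'(c_1)-2\phi'(c_2),
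\]
and $\kappa=4\kappa_0-2\bar\chi'(a)>0$ for small $a$. Move $c_1,c_2$ to nearby rationals, keeping the displayed formula for $\kappa$. For a small fixed $r'>0$, this changes $\chi(t)/t^3$ on $(0,r']$ and $\chi(t)/t$ on $[r',\infty)$ uniformly little. So \eqref{eq:normal} persists.

In all cases the $t_l$ are rationals or breakpoints. The numbers $b_0,\kappa,c_*$ are rational combinations of values and one-sided derivatives of $\phi$ at these points. One-sided difference quotients of step $2^{-k}$ have error $O(2^{-k})$, so (A3) makes these numbers computable. \qed
\end{proof}

\begin{lemma}\label{lem:transfer}
In the setting of Lemma~\ref{lem:normal} there is a rational $\tau_0>0$ for which the following problem reduces to $\Eq(G)$ in polynomial time. The input is rational $A,b,q,\delta>0$ and a rational symmetric $Q$. All vectors $\pm e_i^\top$ are rows of $A$, and $|Q|_1:=\sum_{i,j}|Q_{ij}|\le\tau_0$ if $d=1$. The task is to find $u\in\Q^k$ with
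\[
\|A^\top\pi_d(Au+b)+Qu+q\|_\infty\le\delta ,
\]
where $\pi_d$ acts coordinatewise.
\end{lemma}
\begin{proof}
Let $0<h\le1$ be a rational to be chosen. For each row $A_j$ and each $l$, place the tile $(\varsigma_lvA_j,\ p+(t_l+\varsigma_lhb_j)v)$, with $(v,p)$ from Lemma~\ref{lem:witness}(1). Prescribe
\[
B^\top B=\kappa A^\top A+c_*h^{d-1}Q,\qquad -B^\top\zeta=A^\top(\kappa hb-b_0\mathbf 1)+c_*h^dq .
\]
Since $A^\top A\succeq2I$, the first matrix is positive definite if $\tau_0$ is small ($d=1$) or $h$ is small ($d\ge2$). At $y=hu$, the vector in \eqref{eq:reduced} equals $c_*h^d$ times
\[
W(u):=A^\top\chi_h(Au+b)+Qu+q,\qquad \chi_h(t):=\chi(ht)/(c_*h^d).
\]
Replace the computable constants by sufficiently accurate rationals and apply Lemma~\ref{lem:embed}, where $C_0\le2^{\poly}$. For any prescribed $\delta_1=2^{-\poly}$ this gives an instance whose solutions yield $u$ with $\|W(u)\|_\infty\le\delta_1(1+Y)$, where $Y=\|u\|_\infty$.

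We bound $Y$ independently of $h$. Put $w=Au+b$ and take the inner product of $W(u)$ with $u$:
\[
\sum_j(w_j-b_j)\chi_h(w_j)\le(|Q|_1+k\delta_1)Y^2+(\|q\|_1+k\delta_1)Y .
\]
By \eqref{eq:normal}, a term on the left is nonnegative if $|w_j|\ge|b_j|$. Otherwise it is at least $-2^{\poly}$, uniformly in $h$. Suppose $Y\ge2\max\{1,\|b\|_\infty\}$. A row with $A_ju=Y$ has $w_j\ge Y/2$. Its term is at least $c''Y^2$ if $d=1$, and at least $c''Y^2\min\{Y/2,1/h\}$ if $d\ge2$, where $c''=c'/(2c_*)$. Take $\tau_0$ and $k\delta_1$ at most $c''/4$, and, if $d\ge2$, take $1/h\ge1+2|Q|_1/c''$. Then $Y\le R_1$ for some $R_1\le2^{\poly}$ that does not depend on $h$ or $\delta_1$.

Finally, $|\chi_h(t)-\pi_d(t)|\le(C/c_*)h|t|^{d+1}$. So it suffices to choose $h$, and then $\delta_1$, exponentially small. \qed
\end{proof}

\subsection{Complexity Analysis}
We use two published hardness results.

\emph{\textsc{Pure-Circuit} is PPAD-complete} \cite[Corollary 2.3]{DFHM}. An instance is a circuit, possibly with cycles, in which every node is the output of exactly one gate and has in-degree and out-degree at most $2$. The nodes of a gate are distinct. A solution assigns $0$, $1$ or $\bot$ to each node, subject to the following rules.
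\begin{itemize}
\item A NOT gate negates an input in $\{0,1\}$.
\item A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both outputs.
\end{itemize}

\emph{Finding a KKT point of a rational quadratic polynomial on a cube is CLS-complete} \cite{FGHS2}.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4).
\begin{enumerate}
\item If $G$ is monotone, then $\Eq(G)$ is solvable in polynomial time.
\item If $G$ is conservative and not monotone, then $\Eq(G)$ is CLS-complete. It is solvable in time polynomial in the input length and the scale $\Lambda$.
\item If $G$ is neither monotone nor conservative, then $\Eq(G)$ is PPAD-complete. Hardness needs only (A1) and (A2), and it holds under the following restrictions. The tolerance is a constant. The operator $\Phi$ applies one fixed finite bank of finitely supported filters with a fixed stride. Its singular values lie between two positive constants. The entries of $z$ belong to a fixed finite set.
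\end{enumerate}
\end{theorem}

Thus, unless PPAD is solvable in polynomial time, a guarantee polynomial in $\Lambda$ exists exactly for monotone or conservative fields. Unless CLS is solvable in polynomial time, a guarantee polynomial in $\log\Lambda$ exists exactly for monotone fields.

\begin{proof}
Let $L$ be a Euclidean Lipschitz constant of $E$, and let $R$ be as in \eqref{eq:coercive}. Both can be taken polynomial in $n$ and $\Lambda$, and $\Lambda\le2^{\poly}$.

\smallskip\noindent\textit{Membership in PPAD.} Let $\Theta(x)$ be the projection of $x-E(x)$ onto the ball of radius $R+1$. Approximate fixed points of such a Lipschitz, polynomial-time approximable map can be found in PPAD \cite{Pap,EY}. Suppose $\|x-\Theta(x)\|\le\delta$ and put $x'=\Theta(x)$. Then $\|E(x')+tx'\|\le(1+L)\delta$ for some $t\ge0$, and $t=0$ unless $\|x'\|=R+1$. On that sphere the left side is at least $\sigma$, by \eqref{eq:coercive}. So for $(1+L)\delta<\min\{\sigma,\epsilon/2\}$, a fine rounding of $x'$ is a solution.

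\smallskip\noindent\textit{1.} Put $\tau=\epsilon/(4R+4)$ and $E_\tau(x)=E(x)+\tau x$. This map is strongly monotone and has a zero $x_\tau$ with $\|x_\tau\|\le R$. Run the ellipsoid method \cite{GLS} in the ball of radius $R+1$. At a center $x$ in that ball, compute a close approximation $e$ of $E_\tau(x)$.

If $\|e\|\le\epsilon/2$, then $x$ is a solution. Otherwise $\|x-x_\tau\|\ge\epsilon/(4L+4\tau)$, and so $\langle E_\tau(x),x-x_\tau\rangle\ge2^{-\poly}$. The cut $\langle e,x'-x\rangle\le0$ then retains a fixed ball of radius $2^{-\poly}$ around $x_\tau$. Hence the method stops after polynomially many steps.

\smallskip\noindent\textit{2. Upper bounds.} Let $\nabla F=E$ and $F(0)=0$. By \eqref{eq:coercive}, $F(x)\ge\sigma(\|x\|^2/2-R\|x\|)\ge-\sigma R^2/2$. While $\|E(x)\|\ge\epsilon/2$, a gradient step with step size $1/L$, rounded to a fine grid, lowers $F$ by at least $\epsilon^2/(16L)$. This gives the running time.

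The same step defines a local search problem on a bounded grid. Its cost is a rounding of $F$, and points of cost above $1$ are sent to $0$. All its local optima are solutions. So the problem lies in $\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}$ \cite{FGHS1}.

\smallskip\noindent\textit{2. Hardness.} Take a quadratic on $[-1,1]^k$ with gradient $g(u)=Q_0u+q_0$, scaled so that $|Q_0|_1+\|q_0\|_1\le1$. Let $\gamma=2^{-\poly}$ be small and put $\tau=\min\{\gamma^2/8,\tau_0\}$. We claim that it suffices to find $u$ with
\begin{equation}\label{eq:wallkkt}
|\omega(u_i)+\tau g_i(u)|\le\tau\gamma/2\qquad\text{for all }i,
\end{equation}
for some odd nondecreasing function $\omega$ such that
\begin{equation}\label{eq:omega}
\omega(1-\gamma)\le\tau\gamma/2,\qquad \omega(t)\ge\gamma^2t/2\quad\text{for }t\ge1+\gamma .
\end{equation}
If $Y=\|u\|_\infty>1+\gamma$, the largest coordinate would give $\gamma^2Y/2\le2\tau Y$, which is false. So $Y\le1+\gamma$. Moreover $\operatorname{sign}(u_i)g_i(u)\le\gamma$ for all $i$, and $|g_i(u)|\le\gamma$ whenever $|u_i|\le1-\gamma$.

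Let $I_\pm=\{i:\pm u_i>1-\gamma\}$. Minimize $\gamma'\ge0$ over $(u',\gamma')$ subject to
\[
|u_i'\mp1|\le\gamma',\ \ \pm g_i(u')\le\gamma'\ \ (i\in I_\pm),\qquad |u_i'|\le1,\ \ |g_i(u')|\le\gamma'\ \ (\text{other }i).
\]
The value of this linear program is at most $\gamma$. It is either $0$ or at least $2^{-\poly}$, where this polynomial does not depend on $\gamma$ or $I_\pm$. For small enough $\gamma$ the value is therefore $0$, and a minimizer is an exact KKT point. This proves the claim. We now obtain \eqref{eq:wallkkt} from Lemma~\ref{lem:transfer}.

If $d\in\{1,2\}$, use the rows $\pm e_i^\top$, each with offset $-1$, and $q=\tau q_0$. For $d=1$, take $Q=\tau Q_0$. This gives $\omega(t)=\operatorname{sign}(t)(|t|-1)_+$. For $d=2$, take $Q=\tau Q_0-4I$. This gives
\[
\omega(t)=\pi_2(t-1)+\pi_2(t+1)-4t=2\operatorname{sign}(t)(|t|-1)_+^2 .
\]
Both functions satisfy \eqref{eq:omega}.

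If $d=3$, choose $J\le\poly$ with $2^{J+1}e^{-\gamma2^J}\le\tau\gamma/2$. For each $i$ introduce variables $s_{i,1},\dots,s_{i,J}$, and set $s_{i,0}=u_i$ and $s_{i,J+1}=0$. Define
\[
P_0=\tau\big(\tfrac12u^\top Q_0u+q_0^\top u\big)+\tfrac12\sum_i\sum_{j=0}^J(s_{i,j}^2-s_{i,j+1})^2 .
\]
The quartic part of $P_0$ is $\frac12\sum s_{i,j}^4$, which is produced by the rows $\pm e^\top$ with offset $0$. The cubic part is a sum of terms $\frac16t^3$ with $t$ a linear form, because
\[
-s^2s'=\tfrac16\big[(-s-s')^3+(s-s')^3+2s'^3\big].
\]
For rational $\alpha>0$, the polynomial $\frac14(\alpha t+\frac1{6\alpha^3})^4$ differs from $\frac16t^3+\frac14\alpha^4t^4$ by a quadratic. Hence the gradient of $P=P_0+\frac14\alpha^4\sum t^4$, summed over these forms $t$, has the shape required by Lemma~\ref{lem:transfer}.

The positive quartic part dominates $\langle\nabla P(s),s\rangle$. So $\|\nabla P(s)\|_\infty\le1$ forces $\|s\|_\infty\le R_2$, where $1\le R_2\le\poly$ does not depend on $\alpha$. Taking $\alpha$ exponentially small, we obtain a point with $\|s\|_\infty\le R_2$ and $\|\nabla P_0(s)\|_\infty\le\delta'$, for any prescribed $\delta'=2^{-\poly}$.

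It remains to eliminate the auxiliary variables. Define $\omega_J(t)=2t^3$ and, for $j<J$,
\[
\mathsf p_j=(\mathrm{id}+\omega_{j+1})^{-1},\qquad \omega_j(t)=2t\big(t^2-\mathsf p_j(t^2)\big)=2t\,\omega_{j+1}(\mathsf p_j(t^2)).
\]
By downward induction each $\omega_j$ is odd, continuous and nondecreasing. Each $\mathsf p_j$ is nondecreasing and $1$-Lipschitz, with $0\le\mathsf p_j(a)\le a$ for $a\ge0$.

For $t\in[0,1]$ we have $\omega_j(t)\le2\omega_{j+1}(t^2)$. Therefore $\omega_0(1-\gamma)\le2^{J+1}e^{-\gamma2^J}$. For $t\ge1+\gamma$ we have $\omega_j(t)\ge2\gamma t$, again by downward induction. Indeed, if $\mathsf p_j(t^2)\le t$, then $t^2-\mathsf p_j(t^2)\ge\gamma$. Otherwise $\omega_{j+1}(\mathsf p_j(t^2))\ge\gamma$ by the inductive hypothesis. So $\omega=\omega_0$ satisfies \eqref{eq:omega}.

Fix $i$, drop it from the notation, and put $e_j=|2s_j(s_j^2-s_{j+1})-\omega_j(s_j)|$. Then $e_J=0$. The bound on $\partial P_0/\partial s_{j+1}$ gives
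\[
|s_{j+1}+\omega_{j+1}(s_{j+1})-s_j^2|\le e_{j+1}+\delta' .
\]
Hence $|s_{j+1}-\mathsf p_j(s_j^2)|\le e_{j+1}+\delta'$, and so $e_j\le2R_2(e_{j+1}+\delta')$. The bound on $\partial P_0/\partial u_i$ now gives
\[
|\omega_0(u_i)+\tau g_i(u)|\le(J+1)(2R_2)^J\delta' .
\]
For small enough $\delta'=2^{-\poly}$ this is \eqref{eq:wallkkt}.

\smallskip\noindent\textit{3.} We first build a periodic network of threshold units that does not depend on the circuit. We then write the circuit into its biases.

\emph{The network.} Take a $J\times J$ torus of cells, $J\ge5$, with four \emph{junctions} in each cell. For each ordered pair $(u,w)$ of junctions in horizontally or vertically adjacent cells, and each sign $\varsigma$, add a \emph{switch} $e$. Give it an arc $u\to e$ of sign $\varsigma$ and an arc $e\to w$ of sign $+$. Each junction has $32$ incoming and $32$ outgoing arcs. Each unit $w$, junction or switch, has a variable $y_w$, a bias $c_w\in\frac12\Z\cap[-32,32]$ and an input
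\[
\ell_w(y)=c_w+\sum_{u\to w}\varsigma_{uw}y_u .
\]
By Lemma~\ref{lem:linear}, choose gadgets $T_\pm(y_u,y_w)$ within $2^{-10}$ of $(0,\mp y_u)$ on $[-2,2]^2$. Attach $T_\varsigma$ to each arc of sign $\varsigma$. Let $S_w(y)$ be the sum of the $w$-components of the gadgets on the arcs at $w$, minus $c_w$. With $Y=\|y\|_\infty$, we have
\[
|S_w(y)|\le C_1(1+Y)\ \text{ always},\qquad |S_w(y)+\ell_w(y)|\le\tfrac1{16}\ \text{ if }Y\le2 ,
\]
for a constant $C_1$. Take $\chi$ from Lemma~\ref{lem:wall} with $K=2C_1+2$, $\theta=\frac1{16}$ and $\vartheta=\frac1{128}$, and attach it to every unit.

\emph{The operator.} Replace $T_\pm$ and $\chi$ by rational gadgets that are very close in the weighted norm. Arrange that the linear term of $\chi$ is $\beta^2t$ with $\beta>0$ rational. Choose an integer $q$ such that $q^2$ clears the denominators of all weights. Give each cell a block of $M\times M$ pixels, for a large constant $M$. In each block, and in the same positions in all blocks, place $q^2w_j$ copies of each tile of each gadget attached to that cell. A switch and its arcs count as attached to the cell of $u$.

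This defines $U$ and $p$ on an image of side $JM$. Let $B$ consist of the rows of the matrices of all attached gadgets, multiplied by $q$. In particular $B$ has a row $q\beta e_w^\top$ for each unit. Give $\zeta$ the entry $qc_w/\beta$ in that row, and zeros elsewhere.

The columns of $U$ are nonzero and orthogonal, and each is supported in a bounded number of neighboring blocks. So $P$ and $BU^+$ are local and periodic. The constant $C_0$ of Lemma~\ref{lem:embed} is therefore independent of $J$. The operator $\Phi$ of that lemma is a fixed filter bank of stride $M$, and its singular values lie between positive constants. The biases enter only through $z$, whose entries lie in a fixed finite set. For a suitable constant $\epsilon$, every solution yields $y$ with
\[
|\chi(y_w)+S_w(y)|\le(1+Y)/48\qquad\text{for all }w .
\]
If $Y>1+\vartheta$, the largest coordinate gives $KY\le(C_1+1)(1+Y)$, which is false. Hence $Y\le1+\vartheta$ and $|\chi(y_w)-\ell_w(y)|\le\frac18$. Since $\chi\le\frac1{16}$ on $[-1-\vartheta,1]$ and $\chi$ is odd,
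\begin{equation}\label{eq:threshold}
\ell_w\ge\tfrac14\ \Rightarrow\ y_w\in[1,1+\vartheta],\qquad \ell_w\le-\tfrac14\ \Rightarrow\ y_w\in[-1-\vartheta,-1].
\end{equation}

\emph{The biases.} Given a circuit with at most $J$ nodes, represent node $i$ by a junction in cell $(i,i)$. Route each connection $i\to j$ along row $i$ to cell $(i,j)$, and then along column $j$. The intermediate cells are off the diagonal. Such a cell $(a,b)$ is visited only by routes that leave $a$ or enter $b$, hence by at most four routes. So every route can have its own junctions and switches.

Give each unused switch the bias $-2$. By \eqref{eq:threshold}, its value lies in $[-1-\vartheta,-1]$. Give each junction a bias equal to its number of unused incoming switches, minus $1$ if it represents the output of a NOR gate. Its input is then the sum over its used switches, minus $1$ in the NOR case, plus an error in $[-\frac14,0]$.

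Used switches have sign $+$ and bias $0$, with two exceptions. The first switch of each route from an input of a NOT or NOR gate to its output has sign $-$. The first switches of the two routes of a PURIFY gate have biases $\frac12$ and $-\frac12$.

Read $y_w\ge1$ as $1$, $y_w\le-1$ as $0$, and all other values as $\bot$. By \eqref{eq:threshold}, a value in $\{0,1\}$ at the first switch of a route is copied along the route. This gives the NOT rule. At the output of a NOR gate, the input $\ell_w$ is at least $\frac34$ if both gate inputs are $0$, and at most $\vartheta-1$ if one of them is $1$. For a PURIFY gate with input $u$, the two first switches receive $y_u+\frac12$ and $y_u-\frac12$. One of these has absolute value at least $\frac12$. If $|y_u|\ge1$, then both do, and both have the sign of $y_u$. All gates are therefore satisfied. \qed
\end{proof}

\section{Applications to Reconstruction Networks}\label{sec:app}

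\subsection{Residual Gradient Descent Network}
The regularizer $r_\eta$ of \cite{ZYLC} is the Nesterov smoothing of $\|g(x)\|_{2,1}$, where $g(x)=\mathsf B\,\mathsf s(\mathsf Ax)$. Here $\mathsf A$ is a cascade of two $3\times3$ convolutions, $\mathsf B$ is one such convolution, and $\mathsf s$ is a piecewise quadratic $C^1$ smoothing of the ReLU. With learned transposes $\widetilde{\mathsf A},\widetilde{\mathsf B}$ of the same shapes, the network uses the field
\[
\widetilde G(x)=\widetilde{\mathsf A}\,\mathrm{diag}(\mathsf s'(\mathsf Ax))\,\widetilde{\mathsf B}\,y^*(x),\qquad y^*_i(x)=\frac{g_i(x)}{\max\{\eta,\|g_i(x)\|\}} .
\]
It equals $\nabla r_\eta$ for the exact transposes. It is bounded and Lipschitz, so (A1) and (A2) hold. For rational parameters (A3) and (A4) hold as well. Indeed, along a rational line the breakpoints are algebraic, and the only square roots are of polynomials bounded below by $\eta^2$.

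\begin{corollary}\label{cor:resgd}
Let $r_\eta$ have rational parameters and be non-convex for some image size. Then $\Eq(\nabla r_\eta)$ is CLS-complete. Moreover, $\Eq(\widetilde G)$ is PPAD-hard in the restricted form of Theorem~\ref{thm:main}(3) for all kernels of $\widetilde{\mathsf A},\widetilde{\mathsf B}$ near the exact transposes, except those in a proper algebraic subset.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:main}(2). Failure of monotonicity is an open condition on the kernels. Each circulation of $\widetilde G$ is a polynomial in the kernels, so the conservative kernels form an algebraic set. We show that this set is proper.

Kernels with a single nonzero entry give elementary fields, and $\nabla r_\eta$ is a linear combination of them. So some elementary field $G_1$ is not constant. Moving an entry of $\widetilde{\mathsf A}$ by a suitable unit step $e$ gives the elementary field $G_2(x)_i=G_1(x)_{i+e}$. Suppose both were conservative. Then almost everywhere the Jacobian $H$ of $G_1$ would satisfy $H_{i,j}=H_{j,i}$ and $H_{i+e,j}=H_{j+e,i}$. This gives $H_{i,j}=H_{i+le,\,j-le}$ for every $l$. On a large image, locality makes the right side zero for some $l$. Thus $G_1$ would be constant, a contradiction. \qed
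\end{proof}

The tolerance in Corollary~\ref{cor:resgd} depends on the mismatch, as it must, because descent on the exact energy solves the mismatched equation up to $\sup_x\|\widetilde G(x)-\nabla r_\eta(x)\|_\infty$. The corollary says that some positive error floor cannot be removed by any efficient algorithm. The convergence proof of \cite{ZYLC} does remain valid, for the original energy, if the safeguard candidate keeps the exact transposes and only the residual candidate uses learned ones.

\subsection{Plug-and-Play Fixed Points}
The residual step of \cite{ZYLC} with unit step sizes is the plug-and-play iteration with denoiser $D=I-G$. The lower bounds pass to its fixed points, with a normalized operator and no tuning parameter.

\begin{corollary}
Let $G$ satisfy (A1)--(A4). Consider finding $x$ with
\[
\|x-D(x-\Phi^\top(\Phi x-z))\|_\infty\le\epsilon ,
\]
given an injective $\Phi$ with $\|\Phi\|<1$. This problem is CLS-hard if $G$ is not monotone. If $G$ is also not conservative, it is PPAD-hard for a constant $\epsilon$.
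\end{corollary}
\begin{proof}
The proof of CLS-hardness above used only that $G$ is not monotone, and all hard instances have injective operators. Write such an instance as $E(x)=Hx-a+G(x)$ with $H\succ0$. Choose rational $\Phi,z$ with $\Phi^\top\Phi=H(I+H)^{-1}$ and $\Phi^\top z=(I+H)^{-1}a$. Then $\|\Phi\|<1$. The point $b=x-\Phi^\top(\Phi x-z)$ satisfies $x=b+Hb-a$. Hence $x-D(b)=E(b)$. \qed
\end{proof}

\section{Concluding Remarks}\label{sec:end}
We have classified convolutional regularization fields by the complexity of the reconstruction equation they define. Monotone fields are solvable in polynomial time, non-convex gradients are CLS-complete, and all other fields are PPAD-complete. Under the usual complexity assumptions, the two known routes to a convergence guarantee for all forward operators are therefore the only ones.

The results are worst-case statements. The hard operators depend on the network, and the constants obtained from Lemma~\ref{lem:wall} are not explicit. The CLS-hard instances of $\Eq(G)$ use exponentially large operator norms as well as exponentially small tolerances. The theorem does not exclude guarantees for a narrower family of operators, such as Fourier sampling masks or Gaussian matrices. Finding the corresponding classification for those families remains open.

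\end{document}
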